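\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\oF}{\overline{F}}
\newcommand{\oT}{\overline{T}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oX}[1]{\overline{X_\theta^{#1}}}
\newcommand{\one}{\mathbf{1}}

\title{Short Proofs for Two Level Processor Sharing\\
with Hyper-Exponential Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable Two Level Processor Sharing (TLPS) queue with Poisson
arrivals and hyper-exponential job sizes. Starting from Kleinrock's integral
equation, we give short proofs of the theorems of Avrachenkov, Brown and Osipova
on this queue. Their upper bound for the expected sojourn time, with finitely or
infinitely many phases, follows from a two-term Cauchy--Schwarz inequality. We
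use neither the explicit solution of the integral equation nor any concavity
property. For two phases, their closed formula follows from the trace of a
$2\times2$ matrix. We then verify their threshold approximation by hand: when
the ratio $\epsilon$ of the two rates tends to zero, with the larger rate, the
mean job size and the load fixed, the derivative of the expected sojourn time at
their threshold is $O(\epsilon^2\ln^2\epsilon)$.

\medskip\noindent
\textbf{Key-words:} Two Level Processor Sharing, hyper-exponential distribution,
self-adjoint operator.
\end{abstract}

\section{Introduction}

A server can favor short jobs without knowing their sizes, by giving priority to
the jobs that have so far received little service. Two Level Processor Sharing
(TLPS) \cite{kleinrock} does this with a single threshold $\theta$. To choose the
threshold, one needs to know how the expected sojourn time $\oT(\theta)$ depends
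on it.

Avrachenkov, Brown and Osipova \cite{ABO} studied this question for
hyper-exponential job sizes. For two phases they obtained a closed formula for
$\oT(\theta)$ (their Theorem~1) and an approximation of the optimal threshold
(Theorem~4). For any number of phases they obtained an operator series
(Theorem~7) and an explicit upper bound (Theorem~10).

The upper bound has the longest proof. It goes through a comparison function and
two lemmas, and it rests on a theorem of Osipova \cite{Osipova}: the solution of
Kleinrock's integral equation is a constant plus a positive combination of
decaying exponentials. That theorem is proved by locating the zeros of a rational
function, inverting a Laplace transform and evaluating Cauchy determinants. Its
role is essentially to give the concavity of the conditional sojourn time in the
low priority queue. Kim and Kim \cite{KK} obtained this concavity by another
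method, and showed that it can fail for general job size distributions. The proof
of the threshold approximation in \cite{ABO} relies on a series expansion, for
whose coefficients the reader is referred to Maple.

Our observation is that the bound needs no information on the shape of the
solution. Evaluate Laplace transforms at the rates of the phases, as in Bansal
\cite{bansal} and in \cite{ABO}. The integral operator then becomes a self-adjoint
operator $K$ whose quadratic form is a sum of squares. An elementary inequality
gives $0\le K\le q$, where $q$ is the effective load of the low priority queue,
and the upper bound is the resulting inequality $K(I-K)^{-1}\le K/(1-q)$.

The paper is organized as follows. Section~\ref{sec:model} states the model and
derives the operator series in terms of $K$. Section~\ref{sec:two} proves the
closed formula and the threshold approximation for two phases.
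Section~\ref{sec:many} proves the upper bound, and can be read directly after
Section~\ref{sec:model}. The theorems are those of \cite{ABO}, and our
contribution is to their proofs. The only queueing result we use is the classical
description of $\oT(\theta)$ in Section~\ref{sec:kl}, which is also the starting
point of \cite{ABO}.

\section{Model description}\label{sec:model}

\subsection{Main definitions}

A server of unit speed receives a Poisson stream of jobs of rate $\lambda>0$. Fix
$\theta\in[0,\infty)$. The jobs with attained service below $\theta$ share the
server equally. When there is no such job, the remaining jobs share it equally.
The job sizes are independent, with complementary distribution function
\[
\oF(x)=\sum_{i=1}^N p_ie^{-\mu_ix},\qquad p_i>0,\quad \mu_i>0,\quad
\sum_i p_i=1,\quad 1\le N\le\infty .
\]
Phases of weight zero are omitted. The mean job size is $m=\sum_ip_i/\mu_i$. We
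suppose that $\rho=\lambda m<1$ and consider the stationary regime. The second
moment may be infinite.

For the high priority queue we use the notation of \cite{ABO}:
\[
\oX{n}=\int_0^\theta ny^{n-1}\oF(y)\,dy,\qquad
\rho_\theta=\lambda\oX{1},\qquad
\gamma=\frac{\lambda}{1-\rho_\theta},\qquad
\oW=\frac{\gamma}{2}\,\oX{2}.
\]
For the low priority queue we put
\[
f_i=p_ie^{-\mu_i\theta},\qquad
f(x)=\oF(\theta+x)=\sum_if_ie^{-\mu_ix},\qquad
M=m-\oX{1}=\sum_i\frac{f_i}{\mu_i},
\]
and
\begin{equation}\label{eq:bq}
b=2\gamma\,\oF(\theta)(\oW+\theta),\qquad q=\gamma M,\qquad\text{so that}\quad
1-q=\frac{1-\rho}{1-\rho_\theta}>0 .
\end{equation}
All these quantities depend on $\theta$.

\subsection{The expected sojourn time in the TLPS system}\label{sec:kl}

Define the operator
\[
(\Phi\beta)(x)=\gamma\int_0^\infty\beta(y)f(x+y)\,dy
+\gamma\int_0^x\beta(y)f(x-y)\,dy,\qquad x\ge0 .
\]
The low priority queue is a processor sharing queue with batch arrivals, and its
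classical analysis \cite{KMR,kleinrock} (see also \cite{AAB}) gives
\begin{equation}\label{eq:T}
\oT(\theta)=\frac{\oX{1}+\oW\,\oF(\theta)}{1-\rho_\theta}
+\frac1{1-\rho_\theta}\int_0^\infty\alpha'(x)f(x)\,dx,
\end{equation}
where $\alpha'$ is the bounded solution of
\begin{equation}\label{eq:alpha}
\alpha'=\Phi\alpha'+\frac{b}{\oF(\theta)}\,f+1 .
\end{equation}
The operator $\Phi$ preserves positivity and maps the constant $1$ to the constant
$q<1$. It is therefore a contraction in the supremum norm, as observed in
\cite{AAB}. So the bounded solution is unique and is given by the Neumann series.

\subsection{Operator series form}

For vectors indexed by the phases, let
\begin{equation}\label{eq:K}
\langle u,v\rangle=\sum_if_iu_iv_i,\qquad
(Kv)_i=\gamma\sum_jf_j\,\frac{v_i+v_j}{\mu_i+\mu_j},
\end{equation}
and let $\one$ be the vector of ones. The next statement is the series of
\cite[Theorem~7]{ABO}, written in terms of $K$.

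\begin{Proposition}\label{prop:series}
For $1\le N\le\infty$,
\begin{equation}\label{eq:series}
\oT(\theta)=\frac{\oX{1}+\oW\,\oF(\theta)}{1-\rho_\theta}+\frac{M}{1-\rho}
+\frac{\oW+\theta}{1-\rho_\theta}\,S,
\qquad S=\sum_{n=1}^\infty\langle\one,K^n\one\rangle .
\end{equation}
\end{Proposition}

\begin{proof}
The Neumann series for \eqref{eq:alpha} is
\begin{equation}\label{eq:neumann}
\alpha'=\frac1{1-q}+(\oW+\theta)\sum_{n=0}^\infty\Phi^n(2\gamma f).
\end{equation}
For a bounded function $\beta\ge0$, let $L\beta$ be the vector with entries
$\int_0^\infty\beta(x)e^{-\mu_ix}dx$. The two terms of $\Phi\beta$ contribute
\[
\gamma\sum_j\frac{f_j\,(L\beta)_j}{\mu_i+\mu_j}\qquad\text{and}\qquad
\gamma\sum_j\frac{f_j\,(L\beta)_i}{\mu_i+\mu_j}
\]
to the $i$-th entry of $L\Phi\beta$. Hence $L\Phi\beta=KL\beta$. Also
$L(2\gamma f)=K\one$ and $\int_0^\infty\beta f\,dx=\langle\one,L\beta\rangle$.
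Therefore
\[
\int_0^\infty\Phi^n(2\gamma f)\,f\,dx=\langle\one,K^{n+1}\one\rangle .
\]
Now substitute \eqref{eq:neumann} into \eqref{eq:T} and use \eqref{eq:bq}. All
terms are nonnegative, so sums and integrals may be interchanged, also when
$N=\infty$.
\end{proof}

\section{Hyper-exponential job size distribution with two phases}\label{sec:two}

In this section $N=2$, and $\oF$ without an argument stands for
$\oF(\theta)=f_1+f_2$.

\subsection{Explicit form for the expected sojourn time}

\begin{Theorem}[{\cite[Theorem~1]{ABO}}]\label{th:two}
For $N=2$,
\begin{equation}\label{eq:two}
\oT(\theta)=\frac{\oX{1}+\oW\,\oF}{1-\rho_\theta}+\frac{M}{1-\rho}
+\frac{b\,\bigl(\mu_1\mu_2M^2+(1-q)\oF^{\,2}\bigr)}
{2(1-\rho)\,\oF\,(\mu_1+\mu_2-\gamma\oF)} .
\end{equation}
\end{Theorem}

\begin{proof}
By \eqref{eq:K}, the vector $(1/\mu_1,1/\mu_2)$ is an eigenvector of $K$ with
eigenvalue $q$. The trace of $K$ is $q+\kappa$, where
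$\kappa=\gamma\oF/(\mu_1+\mu_2)\in(0,q)$, so the other eigenvalue is $\kappa$. For
$t\in\{q,\kappa\}$ we have
$\sum_{n\ge1}t^n=(t-q\kappa)/((1-q)(1-\kappa))$. Since $K$ is diagonalizable, the
same identity holds with $K$ in place of $t$. Moreover
$\langle\one,\one\rangle=\oF$ and
\[
\langle\one,K\one\rangle
=\gamma\Bigl(\frac{f_1^2}{\mu_1}+\frac{4f_1f_2}{\mu_1+\mu_2}+\frac{f_2^2}{\mu_2}\Bigr)
=\gamma\,\frac{\mu_1\mu_2M^2+\oF^{\,2}}{\mu_1+\mu_2}.
\]
Thus
\[
S=\frac{\langle\one,K\one\rangle-q\kappa\oF}{(1-q)(1-\kappa)}
=\frac{\gamma\,\bigl(\mu_1\mu_2M^2+(1-q)\oF^{\,2}\bigr)}
{(1-q)(\mu_1+\mu_2-\gamma\oF)},
\]
and \eqref{eq:two} follows from \eqref{eq:series} and \eqref{eq:bq}.
\end{proof}

\subsection{Optimal threshold approximation}

We take the regime of \cite{ABO}, in which long jobs are rare but carry a
nonvanishing part of the load. Fix $\mu_1$, $m$ and $\rho$ with $m\mu_1>1$ and
$0<\rho<1$. This also fixes $\lambda=\rho/m$. For $0<\epsilon<1/(m\mu_1)$ let
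\begin{equation}\label{eq:regime}
\mu_2=\epsilon\mu_1,\qquad p_2=\frac{\epsilon(m\mu_1-1)}{1-\epsilon},\qquad
p_1=1-p_2 .
\end{equation}

\begin{Theorem}[{\cite[Theorem~4]{ABO}}]\label{th:threshold}
In the regime \eqref{eq:regime}, the threshold
\[
\tilde\theta_{opt}=\frac1{\mu_1-\mu_2}\ln\frac{\mu_1-\lambda}{\mu_2(1-\rho)}
\]
is positive and approximately solves the optimality equation $\oT'(\theta)=0$.
Namely, as $\epsilon\to0$,
\[
\oT'(\tilde\theta_{opt})=O(\epsilon^2\ln^2\epsilon)=o(\mu_2/\mu_1).
\]
\end{Theorem}

\begin{proof}
Choose the time unit so that $\mu_1=1$, which does not change $\oT'$. Put
$a=m-1>0$, so that $\rho-\lambda=\lambda a$. Then
$1-\lambda>\epsilon(1-\rho)$, whence $\tilde\theta_{opt}>0$. With
$A=1-\rho_\theta=1-\rho+\lambda M$, formula \eqref{eq:two} reads
\[
\oT=\frac{\oX{1}}{A}+\frac{M}{1-\rho}+\frac{\oW}{A}\,\oF+(\oW+\theta)P,
\qquad
P=\frac{\gamma}{(1-\rho)(1+\epsilon-\gamma\oF)}
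\cdot\bigl(\epsilon M^2+(1-q)\oF^{\,2}\bigr).
\]
Since $(\oX{1})'=-M'=\oF$ and $A'=-\lambda\oF$, differentiation in $\theta$ gives
\begin{equation}\label{eq:der}
\oT'=\frac{\oF}{A^2}-\frac{\oF}{1-\rho}+\frac{\oW}{A}\,\oF'+P
+\Bigl[(\oW/A)'\,\oF+\oW'P+(\oW+\theta)P'\Bigr].
\end{equation}

From now on everything is evaluated at $\theta=\tilde\theta_{opt}$. Let
$\ell=\ln(1/\epsilon)$, and write $x\simeq y$ for $x=y(1+O(\epsilon\ell^2))$. We
have $\theta=O(\ell)$, so $e^{-\epsilon\theta}\simeq1$. We also have
$e^{-\theta}=e^{-\epsilon\theta}\epsilon(1-\rho)/(1-\lambda)$. Hence
\begin{equation}\label{eq:f}
f_1\simeq\epsilon\,\frac{1-\rho}{1-\lambda},\qquad f_2\simeq\epsilon a,\qquad
M\simeq a,\qquad A\simeq1-\lambda,\qquad \oF'=-f_1-\epsilon f_2\simeq-f_1 .
\end{equation}
Furthermore $\oX{2}=2p_1\bigl(1-(1+\theta)e^{-\theta}\bigr)+O(p_2\theta^2)\simeq2$.
It follows that
\[
\frac{\oW}{A}\simeq\frac{\lambda}{(1-\lambda)^2},\qquad
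P\simeq\frac{\epsilon\lambda a^2}{(1-\rho)(1-\lambda)}
\simeq f_2\Bigl(\frac1{1-\rho}-\frac1{1-\lambda}\Bigr).
\]

Next we bound the bracket in \eqref{eq:der}. The derivatives $M'$, $A'$, $\oF'$
are $O(\epsilon)$, and hence so are $\gamma'$ and $q'$. The first factor of $P$ is
thus $O(1)$ with derivative $O(\epsilon)$, and the second is $O(\epsilon)$ with
derivative $O(\epsilon^2)$. So $P'=O(\epsilon^2)$. As $(\oX{2})'=2\theta\oF$, both
$\oW'$ and $(\oW/A)'$ are $O(\epsilon\ell)$. The bracket is therefore
$O(\epsilon^2\ell)$, and \eqref{eq:der} becomes
\begin{align*}
\oT'&=(f_1+f_2)\Bigl(\frac1{(1-\lambda)^2}-\frac1{1-\rho}\Bigr)
-\frac{\lambda f_1}{(1-\lambda)^2}
+f_2\Bigl(\frac1{1-\rho}-\frac1{1-\lambda}\Bigr)+O(\epsilon^2\ell^2)\\
&=\frac{\lambda f_2}{(1-\lambda)^2}-\frac{\lambda af_1}{(1-\lambda)(1-\rho)}
+O(\epsilon^2\ell^2).
\end{align*}
By \eqref{eq:f}, each of the last two fractions equals
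$\epsilon\lambda a/(1-\lambda)^2+O(\epsilon^2\ell^2)$, and the theorem follows.
\end{proof}

The order $\epsilon^2\ln^2\epsilon$ agrees with the expansion reported in
\cite{ABO}. As in Theorem~4 of that paper, the quality of the approximation is
measured by the derivative of $\oT$.

\section{Hyper-exponential job size distribution with any number of phases}
\label{sec:many}

\subsection{Notations}

Let $1\le N\le\infty$. Denote by $H$ the real Hilbert space of vectors $v$ with
$\|v\|^2=\langle v,v\rangle<\infty$. It contains $\one$, because
$\|\one\|^2=\oF(\theta)$.

\subsection{Upper bound for the expected sojourn time}

We need one auxiliary result. The operator $K$ has the form of the signless
Laplacian of a weighted graph, and the estimate below is a version of the
classical Schur test, with test vector $(1/\mu_i)$.

\begin{Lemma}\label{lem:K}
The operator $K$ is self-adjoint on $H$, and
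$0\le\langle v,Kv\rangle\le q\|v\|^2$ for all $v\in H$.
\end{Lemma}

\begin{proof}
Consider the symmetric form
\[
Q(u,v)=\frac\gamma2\sum_{i,j}f_if_j\,\frac{(u_i+u_j)(v_i+v_j)}{\mu_i+\mu_j}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
0\le\frac{(v_i+v_j)^2}{\mu_i+\mu_j}\le\frac{v_i^2}{\mu_j}+\frac{v_j^2}{\mu_i}.
\end{equation}
Multiplying by $\gamma f_if_j/2$ and summing, we get
$0\le Q(v,v)\le\gamma M\|v\|^2=q\|v\|^2$. In particular
$Q(|u|,|v|)\le q\|u\|\,\|v\|$. So $Q$ is bounded, and its series may be expanded
and rearranged even when $N=\infty$. Exchanging $i$ and $j$ in the terms that
contain $u_j$ gives $Q(u,v)=\langle u,Kv\rangle$, which proves the lemma.
\end{proof}

\begin{Theorem}[{\cite[Theorem~10]{ABO}}]\label{th:bound}
For $1\le N\le\infty$, $\rho<1$ and every $\theta\ge0$,
\begin{equation}\label{eq:bound}
\oT(\theta)\le\frac{\oX{1}+\oW\,\oF(\theta)}{1-\rho_\theta}
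+\frac{m-\oX{1}}{1-\rho}
+\frac{b}{\oF(\theta)(1-\rho)}\sum_{i,j}\frac{f_if_j}{\mu_i+\mu_j}.
\end{equation}
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:K}, the spectrum of $K$ lies in $[0,q]$. On this interval
$t^n\le q^{n-1}t$ for $n\ge1$. The spectral theorem therefore gives
$\langle\one,K^n\one\rangle\le q^{n-1}\langle\one,K\one\rangle$, and so
\[
S\le\frac{\langle\one,K\one\rangle}{1-q}
=\frac{2\gamma}{1-q}\sum_{i,j}\frac{f_if_j}{\mu_i+\mu_j}.
\]
Inserting this into \eqref{eq:series} and using \eqref{eq:bq}, we obtain
\eqref{eq:bound}.
\end{proof}

The Appendix of \cite{ABO} also pairs the terms $(i,j)$ and $(j,i)$ of a double
sum. There the sum is linear in the Laplace transform of $\alpha'$, and the sign
of each pair is deduced from a monotonicity property of that transform. This is
the step that calls for \cite{Osipova}. Inequality \eqref{eq:CS} holds for every
vector, so the step is no longer needed.

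\section{Conclusion}

For a stable TLPS queue with Poisson arrivals and hyper-exponential job sizes, the
only part of the expected sojourn time that is not explicit is
$S=\langle\one,K(I-K)^{-1}\one\rangle$. With two phases, both eigenvalues of $K$
can be read off. This gives the closed formula of \cite{ABO}, and one
differentiation then justifies the threshold approximation in the regime
\eqref{eq:regime}. With any number of phases, the upper bound of \cite{ABO}
follows from $0\le K\le q$, without solving the integral equation in closed form.

\end{document}
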